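\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\MUW}{\textup{MUW}}

\title{\bf A Short Proof of the Strong Price of\\ Greedy Envy Cycle Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{envy cycle elimination (ECE) algorithm} divides indivisible goods fairly, but its welfare depends on which good is handed to which agent in each round.
For $n$ agents with normalized additive utilities, Celine and Suksompong determined the exact worst-case welfare loss when the first round selects an agent--good pair of maximum utility and all later choices are arbitrary.
We give a short, self-contained proof of their theorem in full.
The upper bound comes from adding linear inequalities with explicit weights, and needs neither calculus nor the optimization of a function.
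A single family of instances gives both the utilitarian and the egalitarian lower bounds.
In the same model, we also show that selecting such a pair in every round loses a factor of at most $n+3$ in utilitarian welfare, where the previous bound was $n+\Theta(\sqrt n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Dividing indivisible goods among agents with different preferences is a central problem of \emph{fair division} \citep{Moulin03,AmanatidisAzBi23}.
Since envy cannot always be avoided, one usually asks for \emph{envy-freeness up to one good (EF1)}: an agent who prefers someone else's bundle should cease to do so once a suitable good is deleted from it.
The \emph{envy cycle elimination (ECE)} algorithm of \citet{LiptonMaMo04} achieves this.
It hands out the goods one by one, always to an agent whom nobody envies, and lets agents trade bundles whenever their envy forms a cycle.

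These rules leave many choices open, and poor choices can be costly.
The cost is measured by the \emph{strong price} \citep{BeiLuMa21}, the largest possible ratio between the optimal welfare and the welfare of an allocation that the algorithm may return.
\citet{CelineSu26} showed that for $n$ agents with normalized additive utilities, the strong utilitarian price of ECE is $n^2$.
They also found that one greedy choice removes most of this loss.
If the first round uses an agent--good pair of maximum utility, the price falls to about $n+\sqrt{n/2}$, and they computed it exactly for every $n$.

Their proof, the only one we know of, takes several pages.
It bounds the loss in terms of the largest value $v$ of a single good, treating $v\le 1/n$ and $v>1/n$ separately.
The result is a piecewise rational function of $v$, which is then maximized by differentiating each piece and examining the breakpoints.
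In this paper, we reach the exact price without introducing this function.

\subsection{Our results}

Throughout, there are $n\ge2$ agents with normalized additive utilities.
As in the work of Celine and Suksompong, envy cycles are eliminated in every round, including the last.
Section~\ref{sec:prelim} gives the definitions.

In Section~\ref{subsec:first}, we prove all parts of their theorem on the first-round heuristic (Theorem~\ref{thm:main}), using no outside results.
Three changes shorten the argument.
\begin{itemize}
\item We work with the largest \emph{final utility} of an agent in place of $v$, and place that agent ahead of a topological order of the others.
One inequality then controls both the optimal welfare and the algorithm's welfare, and the distinction between small and large $v$ disappears.
\item We add copies of this inequality with weights $1,\dots,1,\theta$ that depend only on $n$.
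The sum gives the exact constant directly, which replaces the entire maximization.
\item The lower bound now needs only an integer parameter $t$.
One value of $t$ matches the utilitarian upper bound, and $t=0$ settles the egalitarian price.
\end{itemize}

In Section~\ref{subsec:every}, we consider the heuristic that is greedy in every round.
Its strong utilitarian price was known to lie in $[n,\,n+\sqrt{n/2}-1/5]$ \citep[Theorem~4.7(a)]{CelineSu26}.
We show that it is at most $n+3$ (Theorem~\ref{thm:every}), which is an improvement for $n\ge21$.

\subsection{Further related work}

Our proof keeps several ideas of \citet{CelineSu26}.
Setting aside the last good of each bundle and ordering the agents topologically are both steps in their Lemma~4.5, and inequalities \eqref{eq:opt} and \eqref{eq:stair} below have counterparts there in terms of~$v$.
Our instances are a specialization and rearrangement of those in the same lemma.
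Section~\ref{subsec:every} also uses an observation from their two-agent egalitarian analysis: under greedy choices, an envied agent has already received a good that she likes at least as much as any remaining one.

The price of fairness goes back to \citet{BertsimasFaTr11} and \citet{CaragiannisKaKa12}.
\citet{BarmanBhSh20} proved that, for normalized subadditive utilities, running ECE from a maximum-weight matching gives utilitarian welfare at least $1/2$.
They sum the EF1 inequalities and charge the deleted goods to the welfare, a pattern that we follow in Theorem~\ref{thm:every}.
Other recent work on ECE concerns strategic agents \citep{AmanatidisBiRe26} and running time \citep{Suksompong26}.

\section{Preliminaries}
\label{sec:prelim}

An instance consists of agents $N=\{0,\dots,n-1\}$ with $n\ge2$, a finite set $M$ of goods, and a utility $u_i(g)\ge0$ for each $i\in N$ and $g\in M$.
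Utilities are \emph{additive}, meaning that $u_i(S)=\sum_{g\in S}u_i(g)$ for $S\subseteq M$, and \emph{normalized}, meaning that $u_i(M)=1$.
An \emph{allocation} $(A_0,\dots,A_{n-1})$ partitions $M$ into possibly empty bundles.
Its \emph{utilitarian welfare} is $\sum_i u_i(A_i)$, and its \emph{egalitarian welfare} is $\min_i u_i(A_i)$.
We write $\MUW$ for the maximum utilitarian welfare of the instance.
Agent $i$ \emph{envies} agent $j$ if she values $j$'s current bundle strictly above her own; these pairs $(i,j)$ are the edges of the \emph{envy graph}.

The ECE algorithm starts with empty bundles and runs one \emph{round} per good.
A round first gives an unallocated good to an unenvied agent.
Then, as long as the envy graph has a cycle, each agent on some such cycle takes the bundle of her successor.
No agent's utility ever decreases, and the envy graph is acyclic at the end of every round.

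Bundles change hands intact, so each nonempty final bundle $A_j$ has a \emph{last good} $g_j$, the one added to it most recently.
The holder of $A_j\setminus\{g_j\}$ was unenvied when $g_j$ was added, and utilities have not decreased since.
This gives the familiar property behind EF1 \citep{LiptonMaMo04}:
\begin{equation}
\label{eq:last}
u_k(A_j\setminus\{g_j\})\le u_k(A_k)\qquad\text{for all }k\in N.
\end{equation}

A round is \emph{greedy} if its agent $i$ and good $g$ maximize $u_i(g)$ among all unenvied agents and unallocated goods.
The \emph{first-round heuristic} requires the first round to be greedy, and the \emph{every-round heuristic} requires all rounds to be greedy.
All other choices, including tie-breaking, are arbitrary.
For fixed $n$, the \emph{strong utilitarian price} of a heuristic is the supremum, over all instances and all executions that it permits, of the maximum utilitarian welfare divided by the utilitarian welfare of the output.
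The \emph{strong egalitarian price} is defined in the same way with egalitarian welfare.
We use the conventions $0/0=1$ and $z/0=\infty$ for $z>0$.

\section{Greedy heuristics}

\subsection{Greedy choice in the first round}
\label{subsec:first}

Our goal is the following result.

\begin{theorem}[{\citealp[Theorem~4.3]{CelineSu26}}]
\label{thm:main}
For normalized additive utilities, ECE with the first-round heuristic has the following strong prices.
\begin{enumerate}
\item[(a)] For $n=2$, the strong utilitarian price is $8/3$.
\item[(b)] For $n\ge3$ and $s=\lceil\sqrt{2n}-1/2\rceil$, the strong utilitarian price is
\[
n+\frac{2ns}{2n+s(s+1)},
\]
which lies strictly between $n+\sqrt{n/2}-1/4$ and $n+\sqrt{n/2}-1/5$.
\item[(c)] For every $n\ge2$, the strong egalitarian price is $\infty$.
\end{enumerate}
\end{theorem}

To treat (a) and (b) together, put $s=1$ when $n=2$, and define
\[
\rho(t)=\frac{2nt}{2n+t(t+1)},\qquad \theta=\frac ns-\frac{s-1}{2},\qquad\text{so that}\qquad \rho(s)=\frac{n}{s+\theta}.
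\]
For $n\ge3$, the number $s$ is the least positive integer with $s(s+1)\ge 2n-1/4$, or equivalently with $s(s+1)\ge2n$.
Hence $s\le n-1$ and $s(s-1)<2n\le s(s+1)$; the latter says that $0<\theta\le1$.
For $n=2$, we have $s=n-1$ and $\theta=2$.

We prove the upper bound first.

\begin{lemma}
\label{lem:upper}
If the first-round heuristic outputs an allocation of utilitarian welfare $W$, then $\MUW\le(n+\rho(s))W$.
\end{lemma}

\begin{proof}
Let $(A_0,\dots,A_{n-1})$ be the output, let $a_i=u_i(A_i)$, and let $x=\max_i a_i$.
The first round is greedy and its recipient never loses utility, so no agent values any good above $x$.
Label an agent with utility $x$ as agent $0$.
Since the envy graph is acyclic, we can label the others so that each agent $k\ge1$ envies only agents among $0,\dots,k-1$.

For $1\le k\le n-1$, let $L_k$ consist of the last goods of the nonempty bundles among $A_0,\dots,A_{k-1}$.
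By \eqref{eq:last} and the labeling, once $L_k$ is deleted, each of the $n$ bundles is worth at most $a_k$ to agent~$k$.
Therefore
\begin{equation}
\label{eq:key}
u_k(S)\le na_k+x\,|S\cap L_k|\qquad\text{for every }S\subseteq M.
\end{equation}

First, apply \eqref{eq:key} to the bundles $O_1,\dots,O_{n-1}$ of an allocation $(O_0,\dots,O_{n-1})$ with welfare $\MUW$.
The sets $O_k\cap L_k$ are disjoint subsets of $L_{n-1}$, which has at most $n-1$ elements.
As $u_0(O_0)\le1$, we get
\begin{equation}
\label{eq:opt}
\MUW\le 1+n(W-x)+(n-1)x=nW+(1-x).
\end{equation}

Next, apply \eqref{eq:key} to $S=M$.
Since $|L_k|\le k$, this gives
\begin{equation}
\label{eq:stair}
1-x\le na_k+(k-1)x.
\end{equation}
With $a_n:=0$, inequality \eqref{eq:stair} also holds for $k=n$.
Indeed, it then reads $1\le nx$, and by acyclicity some agent envies nobody and so has utility at least $1/n$.

Now add \eqref{eq:stair} for $k=1,\dots,s$ to $\theta$ times \eqref{eq:stair} for $k=s+1$.
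By the choice of $\theta$, the coefficient of $x$ on the right-hand side is $s(s-1)/2+\theta s=n$.
Also $\theta a_{s+1}\le a_{s+1}$, because $\theta\le1$ when $n\ge3$ and $a_{s+1}=0$ when $n=2$.
Hence
\[
(s+\theta)(1-x)\le n(a_1+\dots+a_{s+1})+nx\le nW.
\]
That is, $1-x\le\rho(s)W$, and substituting this into \eqref{eq:opt} proves the lemma.
\end{proof}

One construction supplies both lower bounds.

\begin{lemma}
\label{lem:lower}
For each $t\in\{0,\dots,n-1\}$, there is an instance on which the first-round heuristic can output an allocation whose utilitarian welfare $W$ satisfies $\MUW/W\ge n+\rho(t)$.
For $t=0$, this output has egalitarian welfare $0$, while the maximum egalitarian welfare is positive.
\end{lemma}

\begin{proof}
We give each agent a total value of $t+1$; dividing all utilities by $t+1$ normalizes the instance without affecting executions or ratios.
There are two kinds of goods.
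\begin{itemize}
\item \emph{Common goods} $c_1,\dots,c_{n-1}$.
Agent $i$ values $c_j$ at $1$ if $i-t\le j\le i$, and at $0$ otherwise.
\item \emph{Private goods}, each valued by only one agent.
Agent $0$ has $t+1$ private goods worth $1$ each.
Each agent $i\in\{1,\dots,t\}$ has $n$ private goods worth $(t+1-i)/n$ each.
\end{itemize}
The common goods are worth $\min\{i,t+1\}$ to agent $i$, so her total is indeed $t+1$.
No good is worth more than $1$ to anyone.

For $i=0,\dots,t$ in turn, deal the private goods of agent $i$ to distinct agents, beginning with $i$ herself.
The first round is greedy, and no envy arises at any point in this phase.
Then give $c_j$ to agent $j-1$ for $j=1,\dots,n-1$.
Each recipient is unenvied when her turn comes, as her bundle has not changed since the first phase.
Only agents $i\ge j$ value $c_j$, so all envy points to smaller labels and no cycle ever forms.
This is therefore a valid execution.
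Nobody values the common good that she receives, so
\[
W=1+\sum_{i=1}^t\frac{t+1-i}{n}=1+\frac{t(t+1)}{2n}.
\]

Alternatively, give each private good to the agent who values it, and each $c_j$ to agent $j$.
This shows that
\[
\MUW\ge(t+1)+\frac{t(t+1)}2+(n-1)=nW+t,
\]
so $\MUW/W\ge n+t/W=n+\rho(t)$.
When $t=0$, the execution leaves agent $n-1$ with nothing, whereas the alternative gives every agent positive utility.
\end{proof}

The theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:lower} with $t=0$ gives (c).
Lemma~\ref{lem:upper} and Lemma~\ref{lem:lower} with $t=s$ show that the strong utilitarian price is $n+\rho(s)$, which equals $8/3$ when $n=2$.

For the estimates in (b), let $y=\sqrt{2n}>2$ and $\delta=(s-y)^2/s$, so that $\rho(s)=y^2/(2y+1+\delta)$.
Since $|s-y|\le1/2$, we have $0\le\delta\le1/(4y-2)$.
Thus
\[
\Big(\frac y2-\frac14\Big)(2y+1+\delta)\le y^2-\frac18<y^2<y^2+\frac{y-2}{10}\le\Big(\frac y2-\frac15\Big)(2y+1+\delta).
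\]
Dividing by $2y+1+\delta$ yields $\sqrt{n/2}-1/4<\rho(s)<\sqrt{n/2}-1/5$.
\end{proof}

The proof of Lemma~\ref{lem:upper} uses only monotonicity and subadditivity.
It therefore also covers the extension of the theorem to normalized monotone subadditive utilities noted by \citet[Appendix~A.2]{CelineSu26}.

\subsection{Greedy choice in every round}
\label{subsec:every}

The upper bound of Theorem~\ref{thm:main} applies in particular to the every-round heuristic.
For that heuristic, the term of order $\sqrt n$ can be replaced by a constant.

\begin{theorem}
\label{thm:every}
For normalized additive utilities, every output of ECE with the every-round heuristic has utilitarian welfare at least $1/3$, and the strong utilitarian price of this heuristic is at most $n+3$.
\end{theorem}

\begin{proof}
Define $A_i$, $a_i$, and $W$ as before.
Let $w(g)$ be the value of good $g$ to the agent who receives it when it is first allocated.
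That round raises the utilitarian welfare by at least $w(g)$, so $\sum_{g\in M}w(g)\le W$.

We claim that $u_k(g)\le a_k+w(g)$ for every agent $k$ and good $g$.
If $k$ is unenvied when $g$ is allocated, then greediness gives $u_k(g)\le w(g)$.
Otherwise, her bundle at that time is nonempty.
An agent with an empty bundle lies on no envy cycle, so $k$ was chosen to receive some good $g'$ in an earlier round.
Since $g$ was available in that round, $u_k(g)\le u_k(g')\le a_k$.

By the claim and \eqref{eq:last}, each nonempty bundle satisfies $u_k(A_j)\le 2a_k+w(g_j)$.
Summing over the bundles gives $1\le2na_k+W$, and averaging over $k$ gives $1\le3W$.
Finally, \eqref{eq:opt} implies that $\MUW\le nW+1\le(n+3)W$.
\end{proof}

\section{Conclusion}

We have derived the exact strong prices of the first-round heuristic from the single inequality \eqref{eq:key} and one family of instances.
Combined with the lower bound of Celine and Suksompong, Theorem~\ref{thm:every} also places the strong utilitarian price of the every-round heuristic in $[n,n+3]$ for normalized additive utilities.
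We do not know whether this price is exactly $n$, and the weighted-sum argument may be a useful starting point for deciding it.

\end{document}
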